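# Inexact block coordinate descent methods with nonsummable tolerances: sharp convergence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic block coordinate descent method in which each subproblem is treated by gradient projection steps until its projected gradient falls below a tolerance $\tau_k$, with no proximal term and no cap on the number of steps. For nonconvex problems with three or more blocks, the tolerances must not be too small. For nonincreasing tolerances, bounded iterates and objective functions with locally Lipschitz gradient, three exact conditions are obtained. First, a stationary limit point is guaranteed if and only if $\sum\tau_k=\infty$. Second, convergence to a stationary point is guaranteed on all Kurdyka–Łojasiewicz problems if and only if $\liminf k\tau_k>0$. Third, it is guaranteed on all semialgebraic problems if and only if $\sum\tau_k=\infty$ and $k^{1+\varepsilon}\tau_k\to\infty$ for every $\varepsilon>0$. Sufficiency extends to arbitrary inner solvers under a decrease condition weaker than the usual quadratic one.

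*Keywords:* nonlinear Gauss–Seidel method, gradient projection methods, stopping criteria, Kurdyka–Łojasiewicz inequality.

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x=(x_1,\dots,x_m)\in\Omega=\Omega_1\times\dots\times\Omega_m\subseteq\mathbb R^n, \tag{1.1}$$

where each $\Omega_i$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient. The nonlinear Gauss–Seidel (GS) method minimizes $f$ over one block at a time, in cyclic order. Its limit points are stationary when $m=2$ [12]. When $m=3$ it can approach a cycle of nonstationary points, as Powell showed [17].

Bonettini [7] analyzed two inexact versions. The IGS method controls the residual of each subproblem through a forcing term $\eta$, and has the same guarantees as the GS method. The CBGP method performs a uniformly bounded number of gradient projection steps per block, and its limit points are stationary for every $m$. In the application to nonnegative matrix factorization, this cap is combined with a decreasing tolerance on the residual, similar to that of [15].

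In [7, Table 1] the IGS method with $\eta=10^{-1}$ or $\eta=10^{-3}$ leaves Powell's cycle, while the exact method does not. This suggests a question. *Can a residual tolerance alone make the method convergent, and how inexact must the solutions of the subproblems be?*

The later results known to us rely on other safeguards. These include bounded inner loops [8, 9], proximal or regularizing terms [2, 4, 6], strictly convex models followed by a line search [18], and diminishing trust regions [16]; see also the recent framework [14]. Convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) inequality and a decrease of $f$ proportional to the squared step [3, 6]. When additive errors are admitted, they must vanish fast enough, typically in a summable way [11, 13, 16].

Without those safeguards the requirement on the errors is reversed. Let the inner loops of outer iteration $k$ stop at residual $\tau_k$, where $\{\tau_k\}$ is nonincreasing. For bounded runs we prove the following.

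| Guarantee | Class of problems | Necessary and sufficient condition |
|---|---|---|
| some limit point is stationary | all problems (1.1) | $\sum\tau_k=\infty$ |
| convergence to a stationary point | semialgebraic | $\sum\tau_k=\infty$ and $k^{1+\varepsilon}\tau_k\to\infty$ for all $\varepsilon>0$ |
| convergence to a stationary point | KL | $\liminf k\tau_k>0$ |

Sufficiency holds for every $m$, and necessity already for $m=3$. For $m=5$ the last two conditions are necessary even for the stationarity of all limit points. When $\tau_k=(k+1)^{-a}$, each condition reads $a\le1$, so the range of admissible exponents does not shrink with the KL exponent. We also show that the forcing terms of [7, Table 1] do not prevent cycling in general.

The positive results rest on the fact that a gradient method which has not yet reached residual $\tau$ decreases $f$ by a multiple of $\tau$ per unit of length. With a fixed coefficient, such a linear decrease is familiar from Ekeland's principle [10] and from dry friction methods [1], where it gives finite length and approximate stationarity. We determine how fast the coefficient may vanish.

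Section 2 describes the algorithm and collects preliminary facts. Section 3 proves sufficiency for a general inexact scheme. Section 4 treats summable tolerances and forcing terms, Section 5 completes the proof of necessity, and Section 6 concludes.

## 2. Definitions and preliminary results

We use the notation of [7]. The projected gradient for block $i$ is

$$\nabla_i^Pf(x)=P_{\Omega_i}(x_i-\nabla_if(x))-x_i,$$

and its norm is called the *residual*. A point of $\Omega$ is stationary if all its residuals vanish. Equivalently $S(x)=0$, where

$$S(x)=\operatorname{dist}\big(0,\nabla f(x)+N_\Omega(x)\big)$$

and $N_\Omega$ is the normal cone. The partial updates of a sequence $\{x^{(k)}\}$ are

$$z(k,i)=(x_1^{(k+1)},\dots,x_i^{(k+1)},x_{i+1}^{(k)},\dots,x_m^{(k)}),\qquad i=0,\dots,m.$$

The letters $c,C$ denote positive constants, independent of the iteration, which may change from line to line.

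Fix $\beta\in(0,\frac12)$, $\delta\in(0,1)$ and $\mu\ge1$. A *gradient projection step* on block $i$ at $x$ replaces $x_i$ by $x_i+\lambda d$, where

$$d=\arg\min\{g^Td+\tfrac12d^TGd:\ x_i+d\in\Omega_i\},\qquad g=\nabla_if(x).$$

Here $G$ is any symmetric matrix with eigenvalues in $[1/\mu,\mu]$, and may change at each step. The Armijo parameter $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ for which $f$ decreases by at least $-\beta\lambda g^Td$. This covers the scaled directions [7, (4.1)], including safeguarded Barzilai–Borwein steplengths. The choice $G=I$ is called *basic*.

**Algorithm TBGP** (Tolerance-driven Block Gradient Projection)

Choose $x^{(0)}\in\Omega$ and tolerances $\tau_k>0$.

FOR $k=0,1,2,\dots$ and FOR $i=1,\dots,m$:

1. Set $x=z(k,i-1)$.
2. Update $x$ by a gradient projection step on block $i$.
3. IF $\|\nabla_i^Pf(x)\|\le\tau_k$ THEN set $z(k,i)=x$, ELSE go to step 2.

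A run is *bounded* if all its inner iterates lie in a bounded set. This holds whenever $\{x\in\Omega:f(x)\le f(x^{(0)})\}$ is bounded.

**Proposition 2.1.** For each bounded set $B\subseteq\Omega$ there is $c>0$ such that a gradient projection step from $x\in B$, of length $\sigma=\lambda\|d\|$, decreases $f$ by at least

$$c\max\{-g^T\bar d,\ \|\bar d\|^2,\ \sigma^2,\ \sigma\|\bar d\|\},\qquad\bar d=\nabla_i^Pf(x).$$

*Proof.* The optimality conditions for $d$ and $\bar d$ give

$$-g^Td\ge\|d\|^2/\mu,\qquad-g^T\bar d\ge\|\bar d\|^2. \tag{2.1}$$

Comparing $d$ with the feasible direction $\bar d/\mu$, we obtain

$$g^Td\le\frac{g^T\bar d}{\mu}+\frac{\|\bar d\|^2}{2\mu}\le\frac{g^T\bar d}{2\mu}.$$

Hence $-g^Td$ dominates a multiple of each of $-g^T\bar d$, $\|\bar d\|^2$ and $\|d\|^2$, and therefore of $\|d\|\|\bar d\|$.

By (2.1), all trial points lie in a fixed ball, on which $\nabla f$ has a Lipschitz constant $M$. The descent lemma shows that the Armijo test holds for $\lambda\le2(1-\beta)/(M\mu)$. Thus $\lambda$ is bounded away from zero. Since $\sigma\le\|d\|$, the assertion follows. □

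In particular, an inner loop with bounded iterates terminates, because every step after the first decreases $f$ by at least $c\tau_k^2$.

Problem (1.1) is a *KL problem* if for each $\bar x\in\Omega$ there are $\bar e>0$ and a continuous concave function $\varphi$ on $[0,\bar e)$ with the following properties. It satisfies $\varphi(0)=0$, has a continuous positive derivative on $(0,\bar e)$, and

$$\varphi'\big(f(y)-f(\bar x)\big)\,S(y)\ge1 \tag{2.2}$$

for all $y\in\Omega$ near $\bar x$ with $0<f(y)-f(\bar x)<\bar e$. At nonstationary points this is automatic. The problem is *semialgebraic* if $f$ and $\Omega$ are semialgebraic.

We use two known facts; see [6, Lemma 6] for the first and [2, 5] for the second.

**Proposition 2.2.**

(i) For a KL problem, let $X\subseteq\Omega$ be a compact set on which $f$ is constant. Then (2.2) holds on a neighbourhood of $X$ with a single $\bar e$ and a single $\varphi$.

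(ii) Semialgebraic problems are KL problems, and in (i) one can then take $\varphi(e)=Ce^{1-\theta}$ with $\theta\in[\frac12,1)$.

## 3. An inexact Gauss–Seidel scheme with a weak decrease condition

For a sequence $\{x^{(k)}\}\subseteq\Omega$, put

$$s_i^{(k)}=x_i^{(k+1)}-x_i^{(k)},\qquad d_i^{(k)}=\nabla_i^Pf(z(k,i-1)),\qquad\Delta_{k,i}=f(z(k,i-1))-f(z(k,i)).$$

We call the sequence *admissible* for $\{\tau_k\}$ if it is bounded and, for some $c>0$ and all $k,i$,

$$\Delta_{k,i}\ge-c\,\nabla_if(z(k,i-1))^Td_i^{(k)}, \tag{3.1}$$

$$\Delta_{k,i}\ge c\,\|s_i^{(k)}\|\min\{\|s_i^{(k)}\|,\tau_k\}. \tag{3.2}$$

Condition (3.1) is a form of the line-search condition of [7]. Condition (3.2) asks for a quadratic decrease only on steps shorter than $\tau_k$. A step of unit length needs only a decrease of order $\tau_k$.

**Proposition 3.1.** Every bounded run of TBGP is admissible. This remains true if inner loops are interrupted at any time after their first step.

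*Proof.* Proposition 2.1, applied to the first inner step, gives (3.1). Let $\sigma$ be the length of that step and $\sigma'$ the total length of the others. The latter start at points with residual larger than $\tau_k$, so

$$\Delta_{k,i}\ge c(\sigma^2+\tau_k\sigma').$$

One of $\sigma,\sigma'$ is at least $\|s_i^{(k)}\|/2$, which gives (3.2). □

### 3.1 Stationary limit points

For an admissible sequence, set

$$\Delta_k=f(x^{(k)})-f(x^{(k+1)}),\qquad\ell_k=\max_i\max\{\|s_i^{(k)}\|,\|d_i^{(k)}\|\}.$$

Boundedness gives $\sum\Delta_k<\infty$. From (2.1), (3.1) and (3.2),

$$\Delta_k\ge c\,\ell_k\min\{\ell_k,\tau_k\},\qquad\text{and hence}\qquad\ell_k\le C\Big(\sqrt{\Delta_k}+\frac{\Delta_k}{\tau_k}\Big). \tag{3.3}$$

The first result follows by a standard divergent series argument, used for trust region radii in [16].

**Theorem 3.1.** If $\sum\tau_k=\infty$, every admissible sequence has a stationary limit point.

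*Proof.* Since $\sum\Delta_k<\infty$, we have $\Delta_k\to0$ and $\liminf\Delta_k/\tau_k=0$. By (3.3), there is a subsequence along which $\ell_k\to0$ and $x^{(k)}$ tends to some $\bar x$. Along it, $z(k,i-1)\to\bar x$ and $d_i^{(k)}\to0$ for every $i$. By continuity, $\nabla_i^Pf(\bar x)=0$. □

### 3.2 Convergence of the whole sequence

Consider an admissible sequence for a KL problem. Let $f^*=\lim f(x^{(k)})$ and $e_k=f(x^{(k)})-f^*$. If some $e_k$ vanishes, (3.3) shows that the sequence rests at a stationary point from then on. We may therefore assume $e_k>0$ for all $k$.

Apply Proposition 2.2 to the set $X$ of limit points, and define, for large $k$,

$$\psi(e)=2\varphi(e/2)+2\sqrt e,\qquad\rho_k=\frac1{\psi'(e_k)}.$$

The sequence $\{\rho_k\}$ is nonincreasing, and

$$\rho_k\le\sqrt{e_k},\qquad\varphi'(e_k/2)\le1/\rho_k. \tag{3.4}$$

**Proposition 3.2.** For all large $k$,

$$\psi(e_k)-\psi(e_{k+1})\ge c\min\{\rho_k,\tau_k\}. \tag{3.5}$$

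Moreover, if $\rho_k\le\tau_k$ for all large $k$, then $\sum\ell_k<\infty$ and the sequence converges to a stationary point.

*Proof.* Let $y=x^{(k)}+(d_1^{(k)},\dots,d_m^{(k)})\in\Omega$. The definition of the projection gives

$$-\nabla_if(z(k,i-1))-d_i^{(k)}\in N_{\Omega_i}(y_i).$$

The points $y$ and $z(k,i)$ lie within $C\ell_k$ of $x^{(k)}$. The Lipschitz continuity of $\nabla f$ therefore yields $S(y)\le C\ell_k$ and

$$\Big|f(y)-f(x^{(k)})-\sum_i\nabla_if(z(k,i-1))^Td_i^{(k)}\Big|\le C\ell_k^2.$$

By (3.1), it follows that $|f(y)-f(x^{(k)})|\le C(\Delta_k+\ell_k^2)$.

We claim that, for a small fixed $\gamma>0$ and all large $k$,

$$\Delta_k\ge\gamma\rho_k^2\qquad\text{or}\qquad\ell_k\ge\gamma\rho_k.$$

Suppose both inequalities fail. By (3.4), for small $\gamma$ we have $e_k/2\le f(y)-f^*\le2e_k$ and $\|y-x^{(k)}\|\le C\sqrt{e_k}$. Since $\operatorname{dist}(x^{(k)},X)\to0$, inequality (2.2) applies to $y$ when $k$ is large. It gives

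$$1\le\varphi'(e_k/2)S(y)\le C\ell_k/\rho_k\le C\gamma,$$

which is false for small $\gamma$. This proves the claim.

In either case, (3.3) gives $\Delta_k\ge c\rho_k\min\{\rho_k,\tau_k\}$. By concavity, $\psi(e_k)-\psi(e_{k+1})\ge\Delta_k/\rho_k$, and (3.5) follows.

If $\rho_k\le\tau_k$, then $\Delta_k\ge c\rho_k^2$, so (3.3) gives

$$\ell_k\le C\Delta_k/\rho_k\le C\big(\psi(e_k)-\psi(e_{k+1})\big).$$

When this holds for all large $k$, we obtain $\sum\ell_k<\infty$. The sequence then converges, and its limit is stationary because $d_i^{(k)}\to0$ for every $i$. □

**Theorem 3.2.** For a KL problem, suppose that $\liminf k\tau_k>0$. Then every admissible sequence has finite length and converges to a stationary point.

*Proof.* Decreasing the tolerances preserves (3.2), so we may assume $\tau_k=\gamma/k$ for large $k$, with $\gamma>0$. The sequence $t_k=\min\{\rho_k,\tau_k\}$ is eventually nonincreasing, and it is summable by (3.5). Hence $kt_k\to0$. This forces $\rho_k<\tau_k$ for all large $k$, and Proposition 3.2 applies. □

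**Theorem 3.3.** For a semialgebraic problem, suppose that $\{\tau_k\}$ is nonincreasing and that

$$\sum\tau_k=\infty,\qquad k^{1+\varepsilon}\tau_k\to\infty\quad\text{for every }\varepsilon>0. \tag{3.6}$$

Then every admissible sequence has finite length and converges to a stationary point.

*Proof.* By Proposition 2.2(ii), $\psi(e_k)\le Ce_k^{1-\theta}$ and $\rho_k\ge ce_k^\theta$. Thus $\psi(e_k)\le C\rho_k^\nu$, where $\nu=(1-\theta)/\theta>0$.

As before, $t_k=\min\{\rho_k,\tau_k\}$ is nonincreasing and summable, so $kt_k\to0$. Since $\sum\tau_k=\infty$, we have $t_k=\rho_k$ infinitely often. There are therefore arbitrarily large $k$ with $\rho_k\le1/k$.

For such a $k$, summing (3.5) from $k$ to $2k-1$ gives $kt_{2k}\le Ck^{-\nu}$. If $k$ is large enough, (3.6) yields

$$t_{2k}\le Ck^{-1-\nu}<\min\{\tau_{4k},1/(2k)\}.$$

Hence $\rho_{2k}=t_{2k}\le1/(2k)$, and $\rho_j\le\rho_{2k}<\tau_{4k}\le\tau_j$ for $2k\le j\le4k$. Repeating the argument from $2k,4k,\dots$ gives $\rho_j\le\tau_j$ for all $j\ge2k$. Proposition 3.2 applies. □

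**Remark 1.** Both proofs show that eventually $\Delta_k\ge c\rho_k^2$. If $\varphi(e)=Ce^{1-\theta}$, the usual rates follow: $e_k$ decreases linearly for $\theta=\frac12$, and $e_k=O(k^{-1/(2\theta-1)})$ for $\theta>\frac12$.

**Remark 2.** The tolerances in these theorems are loose. In the basic version of TBGP, the residual after the first inner step is at most $C\ell_k$. The sum of $\tau_k$ over the outer iterations which need a second step is therefore finite.

Accurate solutions can nevertheless be used. Compute a trial block by any solver, exact or not, and accept it if (3.1) and (3.2) hold with a fixed constant and $\tau_k=1/(k+1)$. Otherwise take one gradient projection step. By Theorem 3.2, bounded sequences produced in this way converge to stationary points on KL problems, for every $m$.

## 4. Summable tolerances and a stable cycle

We keep the bilinear part and the hexagonal path of Powell's example [17], but use different penalty terms. They are chosen so that the residual left in one subproblem keeps the slope of the next one above the tolerance.

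Let $h:\mathbb R\to[0,1]$ be a $C^2$ semialgebraic function, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. With indices modulo 3, define on $\mathbb R^3$

$$f_0(x)=-x_1x_2-x_2x_3-x_3x_1+\frac12\sum_{j=1}^3\sum_{\epsilon=\pm1}h(-\epsilon x_{j-1})\Big[\epsilon\big(x_j+\tfrac52x_{j-1}+\tfrac32x_{j+1}\big)\Big]_+^2. \tag{4.1}$$

This function is semialgebraic and has a locally Lipschitz gradient. We say that $x$ is *in position* $(i,s)$, where $s=\pm1$, if

$$x_i=st,\qquad x_{i+1}=sa,\qquad x_{i-1}=-sb,\qquad t\le-1,\qquad1\le b<a\le2.$$

Its *gap* is $\sigma=a-b$.

**Proposition 4.1.** Starting from such a point, apply steps $x_i\leftarrow x_i-\gamma\nabla_if_0(x)$ with arbitrary $\gamma\in(0,\frac29]$.

(i) The iterates are bounded. The residual is initially at least $\sigma$, stays positive, and loses at most half of its value at each step.

(ii) Suppose the loop stops at a residual $r<\sigma$, and put

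$$\sigma'=\sigma/2+r. \tag{4.2}$$

If $b-\sigma'\ge1$, the new point is in position $(i+1,-s)$, with parameters $(t',a',b')=(-a,b,b-\sigma')$. Its residual for block $i+1$ is less than $4\sigma'$.

*Proof.* Let $t$ vary over $\mathbb R$. In (4.1), the terms $(j,\epsilon)=(i,-s)$ and $(i-1,s)$ vanish, since $h(-b)=h(-a)=0$.

The two terms with $j=i+1$ also vanish. Indeed, their factors $h$ are nonzero only for $t<-\frac12$ and $t>\frac12$, respectively. Their brackets contain, respectively, $a-\frac32b+\frac52t$ and its negative, and $|a-\frac32b|\le1$.

In the remaining two terms $h=1$. Consequently $\Phi(t)=-s\nabla_if_0$ is given by

$$\Phi(t)=\sigma-\big[t-b+\tfrac32\sigma\big]_++\tfrac32\big[-\sigma-\tfrac32(a+t)\big]_+. \tag{4.3}$$

Put $t_*=b-\frac32\sigma\ge-\frac12$. The function $\Phi$ is nonincreasing and has Lipschitz constant $\frac94$. It is at least $\sigma$ for $t\le t_*$, and equals $\sigma-(t-t_*)$ for $t\ge t_*$.

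A step replaces $t$ by $t+\gamma\Phi(t)$, so it leaves at least half of a positive value of $\Phi$. Thus $t$ increases and stays below $t_*+\sigma$. This proves (i).

If $r<\sigma$, the final value is $t=t_*+\sigma-r=b-\sigma'$, which gives the new parameters. Formula (4.3) in the new position gives the residual

$$\sigma'+\tfrac32(\sigma-r)=2\sigma-r/2<4\sigma'.\qquad\square$$

**Theorem 4.1.** Let $\{\tau_k\}$ be nonincreasing and summable. For all large $R$, the function

$$f(x)=\frac{2R^2}{9\mu}f_0(x/R)$$

on $\Omega=\mathbb R^3$, with scalar blocks, has the following property. From a nonempty open set of starting points, every run of TBGP is bounded, does not converge, and has no stationary limit point. This holds for every choice of the scalings $G$.

*Proof.* In the variable $x/R$, the inner steps are those of Proposition 4.1, and the tolerances are multiplied by $9\mu/(2R)$. For large $R$ we may thus work with $f_0$ and assume $\sum\tau_k\le\frac1{20}$. Start from

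$$-\tfrac32<x_1<-1,\qquad\tfrac32<x_2<2,\qquad\tfrac1{20}<x_2+x_3<\tfrac1{10}. \tag{4.4}$$

These points are in position $(1,1)$, with gap $\sigma_0>\tau_0$.

Number the block updates by $j=0,1,\dots$, and write $\hat\tau_j=\tau_{\lfloor j/3\rfloor}$. Suppose that update $j$ starts in position with gap $\sigma_j>\hat\tau_j$. By Proposition 4.1(i), the loop terminates. Its last step starts from a residual larger than $\hat\tau_j$, so the final residual lies in $(\hat\tau_j/2,\hat\tau_j]$. By (4.2),

$$\hat\tau_{j+1}\le\hat\tau_j<\sigma_{j+1}\le\sigma_j/2+\hat\tau_j.$$

Summing the upper bounds obtained so far gives

$$\sigma_0+\dots+\sigma_{j+1}\le2\sigma_0+6\sum\tau_k\le\tfrac12.$$

Hence $b_{j+1}=a_0-(\sigma_0+\dots+\sigma_{j+1})\ge1$, and the induction continues.

It follows that the run is bounded and $(t_j,a_j,b_j)\to(-A,A,A)$ for some $A\ge1$. The limit points of $\{x^{(k)}\}$ are the two points $\pm A(-1,1,-1)$. At both, all the nonnegative penalty terms in (4.1) vanish, so their gradients vanish too. Therefore $|\nabla_2f_0|=2A$ there. □

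The same function shows that the escape observed in [7, Table 1] is not a general effect of those forcing terms.

**Theorem 4.2.** Let $0<\eta\le\frac1{10}$ and $f=\frac29f_0$. Treat each block by basic gradient projection steps, stopping at any inner iterate which satisfies

$$\|\nabla_i^Pf(z(k,i))\|\le\eta\,\|\nabla_i^Pf(z(k,i-1))\|.$$

From a nonempty open set of starting points, every such sequence is bounded and has no stationary limit point.

*Proof.* In (4.4), replace the last condition by $0<x_2+x_3<\frac1{20}$. By (4.3), the initial residual of $f_0$ is $\sigma_0$.

If update $j$ starts with residual at most $4\sigma_j$, it ends with residual at most $0.4\sigma_j$. Then $\sigma_{j+1}\le0.9\sigma_j$, so the sum of the gaps stays below $10\sigma_0<\frac12$. By Proposition 4.1(ii), the next update starts in position, with residual at most $4\sigma_{j+1}$. The conclusion follows as in Theorem 4.1. □

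This covers the IGS method of [7] when it is implemented with basic gradient steps. The first step ensures its line-search condition. Its other residual conditions are met after finitely many steps, because the residuals are positive and tend to zero along each inner loop.

## 5. Necessity of the decay conditions

The next examples contain a group of variables which spirals slowly towards a minimizer, at a speed essentially independent of the tolerances. This group exerts a small oscillating force on a further variable $w$. The force can move $w$ across its whole interval once it exceeds the tolerance.

Throughout this section we use the basic version of TBGP, with nonincreasing tolerances.

### 5.1 Description of the examples

Identify $\mathbb R^2$ with $\mathbb C$, and set $\omega=(1+\mathrm i)/2$ and $\kappa=10^{-4}$. For $u\in\mathbb C^3$, with indices modulo 3, put

$$p=u_1+u_2+u_3=re^{\mathrm i\vartheta},\qquad Q(u)=\tfrac12\sum_l|u_l|^2-\operatorname{Re}\Big(\omega\sum_l\bar u_lu_{l+1}\Big).$$

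Then $\nabla_lQ=u_l-\omega u_{l+1}-\bar\omega u_{l-1}$ and $\sum_l\nabla_lQ=0$. As for any quadratic form, $|Q|\le C\|\nabla Q\|^2$.

A *profile* is a convex $C^2$ function $F$ on $[0,\infty)$ with $F(0)=F'(0)=F''(0)=0$ and $F'>0$ on $(0,\infty)$. Define

$$V(p,w,w')=F(r)\big[1-\kappa w(2w'+3\cos2\vartheta)\big],\qquad b(p)=F'(r)e^{\mathrm i\vartheta}.$$

Since $F(r)\le rF'(r)$, we have

$$|\nabla_pV-b(p)|\le11\kappa|b(p)|\qquad\text{for }|w|,|w'|\le1. \tag{5.1}$$

For bounded $w,w'$ and small $r$, the Hessian of $V$ is $O(F''+F'/r+F/r^2)$. Thus $V$ is $C^2$, and its Hessian tends to zero with $r$.

We use two problems, whose only constraints are $|w|\le1$ and $|w'|\le1$.

- **(P3)** The objective is $Q(u)+V(p,w,0)$. The blocks, in order, are $u_1$, $u_2$, $(u_3,w)$.
- **(P5)** The objective is $Q(u)+V(p,w,w')+v\chi$, where $v\in\mathbb R$ and $\chi=[-ww'-\frac12]_+^2$. The blocks, in order, are $w'$, $(u_1,v)$, $u_2$, $u_3$, $w$.

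**Proposition 5.1.** For every profile, (P3) and (P5) are KL problems.

*Proof.* We treat (P5) on a bounded subset of $\Omega$; for (P3), omit the terms involving $\chi$.

The three gradients with respect to the $u_l$ sum to $3\nabla_pV$. By (5.1), $F'(r)\le CS$. It follows that $\|\nabla Q\|\le CS$ and $|Q|\le CS^2$. The derivative with respect to $v$ gives $\chi\le S$. In particular, $f=0$ at every stationary point.

The direction $-(w,w')$ in the variables $(w,w')$ is feasible, so the derivative of $f$ along it is at least $-\sqrt2S$. For $v\ge0$, this derivative is at most $CF(r)-2v\sqrt\chi$. Since $F(r)\le rF'(r)\le CS$, we obtain $v_+\sqrt\chi\le CS$. Therefore

$$f\le2F(r)+C(S^2+S^{3/2}).$$

At a point where $f=e\in(0,1)$, either $S\ge ce^{2/3}$ or $F(r)\ge e/4$. In the second case, $S\ge cF'(F^{-1}(e/4))$. Hence (2.2) holds at the stationary points with the concave function

$$\varphi(e)=C\big(e^{1/3}+F^{-1}(e/4)\big).\qquad\square$$

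### 5.2 Behaviour of the iterates

List the successive values of the variables $u_l$ as $U_0,U_1,U_2,\dots$, the first three being the initial ones. The $j$-th update of these variables replaces $U_j$ by $U_{j+3}$. Put

$$p_j=U_j+U_{j+1}+U_{j+2}=r_je^{\mathrm i\vartheta_j},\qquad D_j=U_{j+1}-U_j,$$

$$\gamma_j=F'(r_j),\qquad a_j=-\frac{b(p_j)}{1+\omega}.$$

Choose the initial values so that $p_0=r_0\in(0,1]$ and $D_0=D_1=a_0$, and take $w=w'=1$, $v=0$.

Let $\epsilon_0=\max_{[0,2r_0]}F''$. On the disc $|p|\le2r_0$, the map $b$ has Lipschitz constant $\epsilon_0$, and $F'(r)\le\epsilon_0r$. We take $r_0$, and hence $\epsilon_0$, sufficiently small.

**Proposition 5.2.** In both problems, whatever the numbers of inner steps and the values of $w,w'$, the inner iterates of $u$ are bounded and

$$0<r_j-2\gamma_j\le r_{j+1}\le r_j-\gamma_j,\qquad\tfrac18\log\frac{r_j}{r_{j+1}}\le\vartheta_{j+1}-\vartheta_j\le\epsilon_0. \tag{5.2}$$

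In particular, $r_j\to0$.

*Proof.* Let $\xi=1/40$. We show by induction that $0<r_j\le r_0$ and

$$|D_j-a_j|\le2\xi\gamma_j,\qquad|D_{j+1}-a_j|\le\xi\gamma_j. \tag{5.3}$$

Consider an inner iterate of update $j$ with $|p-p_j|\le2\gamma_j$; the initial one has this property. By (5.1),

$$|\nabla_pV-b(p_j)|\le\big(2\epsilon_0+11\kappa(1+2\epsilon_0)\big)\gamma_j\le\xi\gamma_j/5.$$

A unit step produces the value $U_{j+2}+D$, where $D=-\omega D_{j+1}-\nabla_pV$. Since $a_j=-\omega a_j-b(p_j)$ and $|\omega|<0.71$, we get

$$|D-a_j|\le0.91\,\xi\gamma_j. \tag{5.4}$$

The new value of $p$ is $p_j+D_j+D_{j+1}+D$. By (5.3) and (5.4), it has the form

$$e^{\mathrm i\vartheta_j}(r_j+\gamma_j\zeta),\qquad|\zeta-(-1.8+0.6\,\mathrm i)|\le0.1. \tag{5.5}$$

In particular, it again lies within $2\gamma_j$ of $p_j$.

The step stays in $|p|\le2r_0$, where the gradient of the subproblem has Lipschitz constant at most $1+C\epsilon_0$. Because $\beta<\frac12$, the unit step passes the Armijo test. Thus (5.4) and (5.5) hold after every inner step, and so for $D=D_{j+2}$ and for $p_{j+1}$.

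Formula (5.5) and $\gamma_j\le\epsilon_0r_j$ give the bounds on $r_{j+1}$. For small $\epsilon_0$ they also give

$$0.4\,\gamma_j/r_j\le\vartheta_{j+1}-\vartheta_j\le\gamma_j/r_j,\qquad\log(r_j/r_{j+1})\le3\gamma_j/r_j.$$

This proves (5.2). Finally, $|a_{j+1}-a_j|\le2\epsilon_0\gamma_j$ and $\gamma_{j+1}\ge(1-2\epsilon_0)\gamma_j$. Together with (5.3) and (5.4), these give (5.3) at $j+1$. □

Write $r^{(k)}=r_{3k}$ and $\vartheta^{(k)}=\vartheta_{3k}$ for the values at $x^{(k)}$, and put $\Lambda=e^{32}$.

**Proposition 5.3.** Suppose there are positive numbers $R_n\to0$ and integers $k_n\to\infty$ such that

$$24k_nF'(2R_n)\le R_n,\qquad\frac{\tau_{k_n}}{F(R_n/\Lambda)}\to0. \tag{5.6}$$

Then the run for (P3) is bounded and does not converge. The run for (P5) is bounded and has a nonstationary limit point.

*Proof.* By (5.2), an outer iteration reduces $r$ by at most $6F'(r)\le6\epsilon_0r$. For large $n$, some $r^{(k)}$ therefore lies in $[\frac32R_n,2R_n]$. From there, at least $R_n/(12F'(2R_n))\ge2k_n$ iterations are needed to reach $R_n$. Hence $r^{(k+1)}\le R_n$ implies $k\ge k_n$.

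While $r^{(k)}$ crosses $[R_n/\Lambda,R_n]$, the angle increases by $4-O(\epsilon_0)>\pi$ or more, in increments of at most $3\epsilon_0$. Use (5.6) and the monotonicity of the tolerances. For each sign $s=\pm1$, we obtain a subsequence along which

$$s\cos2\vartheta^{(k+1)}\ge0.99,\qquad\tau_k/F(r^{(k+1)})\to0. \tag{5.7}$$

Call the negative partial derivative with respect to $w$ or $w'$ the *force* on that variable. The corresponding component of the projected gradient has modulus

$$\min\{|\text{force}|,\ \text{distance to the endpoint towards which the force points}\}. \tag{5.8}$$

*Problem (P3).* The force on $w$ is $3\kappa F(r)\cos2\vartheta$. At $x^{(k+1)}$, the stopping test bounds (5.8) by $\tau_k$. Along the subsequence (5.7), $w$ therefore tends to $s$. Both $1$ and $-1$ are limit values of $w$, so the run does not converge.

*Problem (P5).* As long as $v=0$, the subproblems in $w$ and $w'$ are affine, with respective forces

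$$\kappa F(r)(2w'+3\cos2\vartheta)\qquad\text{and}\qquad2\kappa F(r)w.$$

Both have modulus at most $5\kappa F(r)$. If the modulus is at most $\tau_k$, the loop makes one step, no longer than that modulus. Otherwise it ends within $\tau_k<5\kappa F(r)$ of the endpoint towards which the force points.

By (5.2),

$$\sum_kF(r^{(k)})\le r_0\sum_j\gamma_j\le r_0^2\le1.$$

Consequently $|w|,|w'|\ge1-5\kappa>0.9$ at the end of every loop. Moreover, a variable changes sign exactly when its force has the opposite sign and modulus larger than the tolerance.

We claim that $w'$ has the sign of $w$ after each update of $w'$. This holds at $k=0$, and it persists if $w$ keeps its sign. Suppose that $w$ changes sign in iteration $k$. Its force then has the sign opposite to $w'$, so

$$\tau_k<\kappa(3-2\cdot0.9)F(r^{(k+1)})=1.2\,\kappa F(r^{(k+1)}).$$

The next block to be updated is $w'$. Its force has the new sign of $w$ and modulus at least $1.8\,\kappa F(r^{(k+1)})>\tau_{k+1}$. Hence $w'$ changes sign too.

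It follows that $\chi=0$ whenever $v$ is updated. Thus $v$ remains zero, which completes the induction and shows that the run is bounded.

Along the subsequence (5.7), the force on $w$ has sign $s$ and modulus at least $0.97\,\kappa F(r^{(k+1)})$, which eventually exceeds $\tau_k$. So $w$ changes sign in infinitely many iterations $k$. At each corresponding $x^{(k+1)}$ we have $ww'\le-0.81$, and therefore

$$\partial f/\partial v=\chi\ge0.31^2.$$

Any limit point of these iterates is nonstationary. □

### 5.3 The characterization

**Theorem 5.1.** Let $\{\tau_k\}$ be positive and nonincreasing.

(a) Every bounded run of TBGP on every problem (1.1) has a stationary limit point if and only if $\sum\tau_k=\infty$.

(b) Every bounded run on every semialgebraic problem converges to a stationary point if and only if (3.6) holds.

(c) Every bounded run on every KL problem converges to a stationary point if and only if $\liminf k\tau_k>0$.

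Each condition is already necessary for the basic version with $m=3$. If the condition in (b) or (c) fails, there is also a problem of the corresponding class, with $m=5$, on which a bounded basic run has a nonstationary limit point.

*Proof.* Sufficiency follows from Proposition 3.1 and Theorems 3.1–3.3. If $\sum\tau_k<\infty$, Theorem 4.1 gives all the necessity statements; for $m=5$, add two blocks on which $f$ does not depend. In the remaining cases it suffices, by Propositions 5.1 and 5.3, to find a suitable profile satisfying (5.6).

For (b), suppose that $\tau_{k_n}\le Ck_n^{-1-\varepsilon}$ for some $\varepsilon>0$ and some $k_n\to\infty$. Choose an even integer $q\ge4$ with $q/(q-2)<1+\varepsilon$, and set

$$F(r)=r^q,\qquad R_n=c\,k_n^{-1/(q-2)}.$$

For small $c$, both conditions in (5.6) hold. Since $r^q\cos2\vartheta=|p|^{q-2}\operatorname{Re}(p^2)$, the objective of (P3) is a polynomial and that of (P5) is semialgebraic.

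For (c), suppose that $\liminf k\tau_k=0$. For $n\ge1$, put $R_n=(8\Lambda)^{-n}$ and choose increasing positive integers $k_n$ with $k_n\tau_{k_n}\le R_n^3$. Define

$$F'(r)=\frac{R_n}{24k_n}\qquad\text{for }r\in\Big[\frac{R_n}{2\Lambda},\,2R_n\Big],$$

and keep $F'$ constant to the right of the first interval.

The gap below the $n$-th interval has length $R_n/(4\Lambda)$. We can therefore extend $F'$ across the gaps as a nondecreasing $C^1$ function, with $F''=O(1/k_n)$ on the $n$-th gap. With $F(0)=F'(0)=0$, this defines a profile.

The first condition in (5.6) holds with equality. The second holds because

$$F(R_n/\Lambda)\ge\frac{R_n^2}{48\Lambda k_n},\qquad\text{so that}\qquad\frac{\tau_{k_n}}{F(R_n/\Lambda)}\le48\Lambda R_n\to0.\qquad\square$$

For example, tolerances of order $1/(k\log k)$ guarantee the convergence of bounded runs on every semialgebraic problem, but not on every KL problem.

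## 6. Conclusions and perspectives

On KL problems, and for bounded runs, the cap on the inner iterations in the method of [7] can be replaced by a nonincreasing residual tolerance exactly when that tolerance stays above a multiple of $1/k$. Every nonincreasing summable sequence of tolerances admits a three-block problem with a nonstationary cycle, reached from an open set of starting points. Conditions (3.1) and (3.2) give a test under which other inner solvers, including exact ones, inherit the convergence results.

Several questions remain. In the nonsummable case, our example with a nonstationary limit point uses five blocks, and we do not know whether three suffice. Theorem 4.2 does not treat forcing terms larger than $1/10$. Finally, boundedness is an assumption in all the positive results. It needs a separate argument in problems such as nonnegative matrix factorization, whose level sets are unbounded.
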